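# Understanding the Price of Frozen Blocks in Accelerated Progressive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Randomized Progressive Training (RPT) (Szlendak et al., 2023) can be accelerated in its own cost model, where a method pays for every block of parameters that it updates. Accelerated coordinate descent minimizes a smooth convex function with $O(\sqrt{L_iR^2/\varepsilon})$ partial gradients of block $i$, but it moves all blocks in every iteration. We prove that no method achieves these counts for the *updates*. With $B$ blocks, a factor $2^{\Omega(B)}$ is lost in the worst case, even by randomized methods that receive full gradients for free. We also give a progressive method that loses only $O(B2^B)$. For every smoothness matrix that is scalar on each block, the optimal loss is $2^{\Theta(s)}$, where $s$ is an explicit index counting well-separated block constants. In terms of $\kappa=\max_iL_i/\min_iL_i$, the worst-case loss is $2^{\Theta(\min\{B,\sqrt{\log\kappa}\})}$.

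## 1 Introduction

Progressive training saves computation by leaving most of a model untouched most of the time. Szlendak et al. (2023) formalize this for objectives $f:\mathbb R^{d_1}\times\dots\times\mathbb R^{d_B}\to\mathbb R$ by charging a price $c_i$ for each update of block $i$. Their method, RPT, updates a random prefix of the blocks, which contains block $i$ with probability $p_i$.

Let $f$ be convex with smoothness matrix $\mathbf L$, and let $R$ bound the distance to a minimizer. Their analysis reaches accuracy $\varepsilon$ with
$$O\left(p_iL_{\mathbf P}R^2/\varepsilon\right),\qquad L_{\mathbf P}=\lambda_{\max}(\mathbf P^{-1/2}\mathbf L\mathbf P^{-1/2}),\tag{1}$$
expected updates of block $i$, where $\mathbf P=\mathrm{Diag}(p_1\mathbf I,\dots,p_B\mathbf I)$.

RPT is an instance of randomized coordinate descent, so one may expect acceleration to replace (1) by its square root. However, the momentum step of accelerated coordinate descent moves every block, so nothing stays frozen. We ask whether this is a feature of the known algorithms or a real obstruction. It is a real obstruction, and we determine its size.

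### 1.1 Existing literature

Allen-Zhu et al. (2016) and Nesterov & Stich (2017) sample block $i$ with probability proportional to $\sqrt{L_i}$, where $L_i$ is its smoothness constant. Their methods reach expected error $\varepsilon$ after
$$O\big(\sqrt{L_iR^2/\varepsilon}\big)\tag{2}$$
expected evaluations of $\nabla_if$, for all $i$ at once. Hence no lower bound for randomized methods can exceed (2) if partial gradients are what is charged.

Nesterov (2012) already pointed out that accelerated coordinate descent operates on full-dimensional vectors. Lee & Sidford (2013) avoid these operations for quadratics. Fercoq & Richtárik (2015) avoid them for sums of scalar functions of sparse linear forms. For general objectives, Pasechnyuk & Matyukhin (2021) place coordinate descent inside an accelerated proximal loop, at a rate governed by the average of the $L_i$.

The closest upper bound is due to Kovalev et al. (2022). For two strongly convex blocks, they obtain the optimal count for each block with a method that fixes one block during its inner loop. Gruntkowska et al. (2025) analyze RPT in a model where the activations of frozen layers are cached, which is a concrete reason to charge for moving a block.

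We know of no earlier lower bound showing that the counts (2) are unattainable for updates.

### 1.2 Our contributions and organization of the paper

- In Section 2 we show that every randomized method can be forced to pay $\Omega\big((9/8)^{B/2}/B\big)$ times the cost suggested by (2). This holds for convex and for strongly convex objectives.
- In Section 3 we give a progressive method that attains (2) up to a factor $O(B2^B)$, for every smoothness matrix.
- In Section 4 we characterize the optimal overhead for every block-scalar smoothness matrix, up to a constant in the exponent. This shows how closely the square root of (1) can be approached.

All proofs are in Appendix A.

### 1.3 Assumptions

We write $x_i$ for block $i$ of $x$, and $\|v\|_{\mathbf L}^2=v^\top\mathbf Lv$.

**Definition 1.** The class $\mathcal F(\mathbf L,R)$ consists of the differentiable convex functions that have a minimizer of norm at most $R$ and are $\mathbf L$-smooth, that is,
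$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2_{\mathbf L}\quad\text{for all }x,y.$$

Let $f^*=\min f$. Let $L_i$ be the largest eigenvalue of the $i$-th diagonal block of $\mathbf L$, with the blocks ordered so that $L_1\ge\dots\ge L_B>0$. We call $\mathbf L$ *block-scalar* if $\mathbf L=\mathrm{Diag}(L_1\mathbf I,\dots,L_B\mathbf I)$.

## 2 Lower Bound on the Cost of Updates

### 2.1 Cost model

**Definition 2.** A *method* starts at $x^0=0$. In round $t$ it observes $f(x^t)$ and the full gradient $\nabla f(x^t)$. It then either outputs $x^t$ or chooses $x^{t+1}$, as an arbitrary measurable function of its observations and a random seed.

Block $i$ is *updated* at time $t$ if $x_i^t\ne x_i^{t-1}$. We denote the number of its updates by $N_i$. The cost of the run is $\sum_ic_iN_i$.

Gradients, memory and arithmetic are free, and there is no linear-span assumption. An averaged output costs one more update of each block. We do not normalize the prices $c_i$.

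### 2.2 Main result

**Theorem 1.** *Let $\mathbf L$ be block-scalar with $L_i\ge2^{B+20}L_{i+1}$ for all $i<B$, and let $c_i=L_i^{-1/2}$. There is $\varepsilon_0>0$, depending only on $L_1,\dots,L_B$, such that the following holds for $0<\varepsilon\le\varepsilon_0R^2$ and all sufficiently large $d_1,\dots,d_B$.*

*For every method there is $f\in\mathcal F(\mathbf L,R)$ such that, with probability at least $1/2$, every iterate reached at a cost below*
$$\mathcal C=\frac1{10}\Big(\frac98\Big)^{(B-1)/2}\frac R{\sqrt\varepsilon}$$
*satisfies $f(x^t)-f^*>\varepsilon$.*

At these prices, the counts (2) would cost only $O(BR/\sqrt\varepsilon)$.

**Corollary 1.** *In the same setting, let $0<\mu\le\min\{\varepsilon_0,L_B\}$ and let the dimensions be sufficiently large. For every method there is a $\mu$-strongly convex, $2\mathbf L$-smooth objective on which, with probability at least $1/2$, reducing the initial suboptimality by a factor of $4$ costs at least $\frac1{10}(9/8)^{(B-1)/2}/\sqrt\mu$.*

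### 2.3 The hard function

We use three classical tools:

- maxima of linear functions with decreasing offsets (Nemirovski & Yudin, 1983);
- smoothing by infimal convolution (Guzmán & Nemirovski, 2015);
- randomly rotated directions, as in Woodworth & Srebro (2016).

The new ingredient is the *lock* below, which gains a constant factor and can be nested.

**Parameters.** Put $r=2^{10+B/2}$ and $c_{B+1}=rc_B$, so that $c_{k+1}\ge rc_k$ for all $k\le B$. Let $n_1=\lfloor c_2/(5c_1)\rfloor$ and $C_1=n_1c_1$. For $2\le k\le B$, let $n_k$ be the largest multiple of $4$ such that
$$C_k:=\big(\tfrac98n_k-3\big)C_{k-1}\le c_{k+1}/5.$$
Define also
$$m_1=5n_1^2c_1^2,\qquad m_k=(n_k+2)\big(c_k^2+\tfrac98n_km_{k-1}\big).$$

**Lemma 1.** *For all $k$ we have $n_k\ge4$ and $c_{k+1}/6\le C_k\le c_{k+1}/5$. Moreover, $m_B\le6(8/9)^{B-1}C_B^2$.*

**The tree.** We build a rooted tree in which each node $\nu$ has a *drop* $\delta_\nu>0$ and a convex piecewise linear function $h_\nu$.

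Some nodes are *owners*. An owner has a unit vector $u_\nu$ supported on a single block $k=k(\nu)$, a number $\omega_\nu>0$, and a coordinate
$$\xi_\nu(z)=\sqrt{L_k\omega_\nu}\,\langle u_\nu,z\rangle.$$
The vectors of distinct owners are orthogonal. There are three types of nodes.

1. A *leaf* is an owner in block $1$, with $\delta_\nu=5\omega_\nu$ and $h_\nu=\xi_\nu-2\omega_\nu$.

2. A *stack* has ordered children $\nu_0,\dots,\nu_{n-1}$ with a common drop $\delta$. It owns no vector, and
$$\delta_\nu=n\delta,\qquad h_\nu=\max_{0\le j<n}\,(h_{\nu_j}-j\delta).$$
A *level-1 gadget* is a stack of $n_1$ leaves.

3. For $k\ge2$, a *level-$k$ gadget*, or *lock*, is an owner in block $k$ with two children. The *main stack* $M$ consists of $n_k$ gadgets of level $k-1$ with drop $\omega_\nu$. The *guard stack* $G$ consists of $n_k/4$ gadgets of level $k-1$ with drop $8\omega_\nu$. We set
$$\delta_\nu=(n_k+2)\omega_\nu,\qquad h_\nu=\max\{-\xi_\nu,\ h_M,\ h_G+\xi_\nu\}-2\omega_\nu.\tag{3}$$

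The level and drop of a gadget determine all the numbers in its subtree. Put $\varepsilon_0=1/(4m_B)$. The root is a stack of
$$n_*=\big\lfloor R/(2\sqrt{m_B\varepsilon})\big\rfloor\ge1$$
level-$B$ gadgets with drop $\varepsilon/n_*$, so the root has drop $\varepsilon$.

**Remark 1.** Informally, lowering (3) requires increasing $\xi_\nu$, and this lifts the guards. If $\xi_\nu$ can move continually, the guards can be handled alongside the main gadgets. If block $k$ is mostly frozen, only about half of them can, and the rest multiply the cost by $9/8$. The guards multiply the distance to the solution by only $\sqrt{9/8}$. Each level therefore gains a factor $\sqrt{9/8}$.

**Smoothing.** Let $E$ and $E'$ be the maximum and minimum of $\sqrt{\omega_\nu/L_{k(\nu)}}$ over all owners. Put
$$\bar n=\max_kn_k,\qquad\rho=R+6\bar nE,\qquad\eta=E'/(2\rho).$$
With $h=\max\{h_{\rm root},-2\varepsilon\}$, define
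$$f(x)=\min_{z:\ \|z_k\|\le\rho\ \forall k}\Big\{h(z)+\tfrac12\|x-z\|_{\mathbf L}^2\Big\},\tag{4}$$
and let $z(x)$ be the unique minimizer in (4).

**Lemma 2.** *We have $f\in\mathcal F(\mathbf L,R)$, $f^*=-2\varepsilon$ and $f(0)\le0$.*

### 2.4 Analysis of the hard function

Smoothing barely affects a coordinate that is unknown or frozen, however large the iterate is.

**Lemma 3.** *Let $\nu$ be an owner in block $k$.*

*(a) If $|\langle u_\nu,x\rangle|\le\eta\|x_k\|$, then $|\xi_\nu(z(x))|\le2\omega_\nu$.*

*(b) There is a number $\bar\xi$, depending on $x$ only through $x_k$, such that $|\xi_\nu(z(x))-\bar\xi|\le\omega_\nu+|\bar\xi|/(6\bar n)$.*

We call the root *active* at $z$ if $h_{\rm root}(z)=h(z)$. Any other node is active if its parent is active and its term attains the maximum that defines the parent.

A round with $x^t=x^{t-1}$ gives no information. We may therefore assume that such rounds occur only after the method has stopped. Every other round costs at least $c_1$, so it suffices to consider $t\le T:=\lceil\mathcal C/c_1\rceil$. Write $z^t=z(x^t)$.

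**Lemma 4.** *If the dimensions are sufficiently large, then for every method the vectors $u_\nu$ can be chosen so that the following event $\mathcal E$ has probability at least $1/2$:*

*For every $t\le T$ and every owner $\nu$ that is active at none of $z^0,\dots,z^{t-1}$, we have $|\langle u_\nu,x^t\rangle|\le\eta\|x^t_{k(\nu)}\|$.*

Let $a(\nu)$ be the first $t\le T$ at which $\nu$ is active at $z^t$. Let $b(\nu)$ be the first $t\le T$ with $h_\nu(z^t)\le-\delta_\nu$. Either is $\infty$ if there is no such $t$. We call $\nu$ *solved* if $b(\nu)<\infty$. Its *life* is then the set of times $a(\nu)<t\le b(\nu)$.

**Lemma 5.** *On $\mathcal E$, every solved node $\nu$ has the following properties.*

*(a) $a(\nu)<b(\nu)$ and $h_\nu(z^{a(\nu)})\le0$.*

*(b) Its children are solved, and their lives are contained in its life.*

*(c) If $\nu$ is a stack, then $b(\nu_{j-1})\le a(\nu_j)$ for all $j\ge1$.*

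The next lemma is the core of the argument.

**Lemma 6.** *On $\mathcal E$, the updates of blocks $1,\dots,k$ during the life of a solved level-$k$ gadget cost at least $C_k$.*

## 3 Nested Progressive Training (NPT)

### 3.1 The method

NPT runs one accelerated loop per block and nests these loops. Each loop follows the accelerated proximal template of Monteiro & Svaiter (2013) and Lin et al. (2015). The nesting is in the spirit of Lan (2016) and Kovalev et al. (2022). In our scheme, an inner loop does not solve a subproblem to a prescribed accuracy. It returns a randomly chosen point that it has visited, and the next block is differentiated there.

Assume $\varepsilon\le L_BR^2$ and put
$$\theta=\frac1{B^2},\qquad\theta_k=(B-k)\theta,\qquad L_{B+1}=\frac{\theta\varepsilon}{2R^2},\qquad A_1=\frac\theta{L_1}.$$
For $k=1,\dots,B$, suppressing the index $k$, start from $S_0=F_0=0$ and define $a_j>0$ by
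$$a_j^2=A_k\Phi_j,\qquad\Phi_j=F_{j-1}+a_j,\qquad S_j=S_{j-1}+a_j,\qquad F_j=(1-\theta_k)S_j.$$
Let $J_k$ be the largest $J$ with $S_J\le\theta/L_{k+1}$, and set $A_{k+1}=S_{J_k}$. Since $S_1=A_k\le\theta/L_k\le\theta/L_{k+1}$, we have $J_k\ge1$.

**Algorithm 1.** $\mathrm{NPT}(k,y)$

1. If $k=0$, return $(y,y,y)$.
2. Set $x^0=z^0=y$. These variables are local to the call.
3. For $j=1,\dots,J_k$:
   - $y^j=(F_{j-1}x^{j-1}+a_jz^{j-1})/\Phi_j$
   - $(\hat x,\hat z,w^j)=\mathrm{NPT}(k-1,y^j)$
   - $g=\nabla_kf(w^j)$, padded with zeros outside block $k$
   - $z^j=z^{j-1}+(\Phi_j/a_j)(\hat z-A_kg-y^j)$
   - $x^j=\big[(1-\theta_{k-1})\Phi_j\hat x+\theta\Phi_j(w^j-g/L_k)+\theta_kF_{j-1}w^j\big]/F_j$
4. Draw $w=w^j$ with probability $a_j/A_{k+1}$, and return $(x^{J_k},z^{J_k},w)$.

The output is the first component of $\mathrm{NPT}(B,0)$. In the sense of Definition 2, the iterates are the points at which a partial gradient is evaluated, followed by the output.

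### 3.2 Convergence results

Write $\ell_w(u)=f(w)+\langle\nabla f(w),u-w\rangle$.

**Lemma 7.** *Let $f\in\mathcal F(\mathbf L,R)$ and $(x,z,w)=\mathrm{NPT}(k,y)$. For every $u$ that agrees with $y$ on blocks $k+1,\dots,B$,*
$$\mathbb E\Big[(1-\theta_k)f(x)+\theta_kf(w)-\ell_w(u)+\frac{\|z-u\|^2}{2A_{k+1}}\Big]\le\frac{\|y-u\|^2}{2A_{k+1}}.$$

The *width* of a round is the largest index of a block that it updates or differentiates.

**Theorem 2.** *Let $\mathbf L$ be any smoothness matrix, $f\in\mathcal F(\mathbf L,R)$ and $0<\varepsilon\le L_BR^2$. The output $x$ of NPT satisfies $\mathbb E[f(x)]-f^*\le\varepsilon$. For each $i$, the number of rounds of width at least $i$, and hence $N_i$, is at most*
$$32B\,2^{B-i}\sqrt{L_iR^2/\varepsilon}.$$

Thus the bound remains valid when, as in RPT, each round pays for a whole prefix of blocks and sees only the gradient of that prefix.

## 4 The Price of Freezing

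### 4.1 Key quantity: $s$

**Definition 3.** The *separation index* $s$ of $L_1,\dots,L_B$ is the largest integer for which there are $i_1<\dots<i_s$ with $L_{i_j}\ge2^sL_{i_{j+1}}$ for all $j<s$.

**Definition 4.** Let $\mathbf L$ be block-scalar. The *price of freezing* $\Lambda$ is the infimum of all $\lambda$ with the following property. For all dimensions, all $R$ and all $0<\varepsilon\le L_BR^2$, some method achieves, on every $f\in\mathcal F(\mathbf L,R)$, expected error at most $\varepsilon$ and
$$\mathbb E[N_i]\le\lambda\sqrt{L_iR^2/\varepsilon}\quad\text{for all }i.$$

**Theorem 3.** *For all $L_1\ge\dots\ge L_B>0$,*
$$\frac{(9/8)^{s/2}}{300\,s}\le\Lambda\le23\,s\,2^{3s/2}.$$
*Consequently, up to absolute constant factors, the supremum of $\Lambda$ over $B$ blocks with $L_1/L_B\le\kappa$ is $2^{\Theta(\min\{B,\sqrt{\log\kappa}\})}$.*

### 4.2 Consequences for RPT

The definition of $L_{\mathbf P}$ gives $\mathbf L\preceq L_{\mathbf P}\mathbf P$, and the guarantee (1) holds on the whole class $\mathcal F(L_{\mathbf P}\mathbf P,R)$. The matrix $L_{\mathbf P}\mathbf P$ is block-scalar, so Theorem 3 applies to this class. For $\varepsilon\le p_BL_{\mathbf P}R^2$, the counts (1) can be improved simultaneously to
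$$2^{\Theta(s)}\sqrt{p_iL_{\mathbf P}R^2/\varepsilon},$$
where $s$ is the separation index of $p_1,\dots,p_B$. The common factor cannot be replaced by $2^{o(s)}$. It is always subpolynomial in $1/p_B$, but in the worst case it exceeds every power of $\log(1/p_B)$.

## References

- Allen-Zhu, Z., Qu, Z., Richtárik, P., Yuan, Y. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Fercoq, O., Richtárik, P. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 2015.
- Gruntkowska, K., Maziane, Y., Qu, Z., Richtárik, P. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- Guzmán, C., Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Kovalev, D., Gasnikov, A., Malinovsky, G. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439, 2022.
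- Lan, G. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- Lee, Y. T., Sidford, A. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.
- Lin, H., Mairal, J., Harchaoui, Z. A universal catalyst for first-order optimization. NeurIPS, 2015.
- Monteiro, R., Svaiter, B. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- Nesterov, Y., Stich, S. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.*, 2017.
- Pasechnyuk, D., Matyukhin, V. On the computational efficiency of Catalyst accelerated coordinate descent. arXiv:2103.06688, 2021.
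- Szlendak, R., Gasanov, E., Richtárik, P. Understanding progressive training through the framework of randomized coordinate descent. arXiv:2306.03626, 2023.
- Woodworth, B., Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proofs

We use two elementary facts about the tree.

**Quiet nodes.** Call $\nu$ *quiet* at $z$ if $|\xi_{\nu'}(z)|\le2\omega_{\nu'}$ for every owner $\nu'$ in its subtree, including $\nu$ itself. Then
$$\nu\text{ is quiet at }z\quad\Longrightarrow\quad-\delta_\nu<h_\nu(z)\le0.\tag{5}$$
This follows by induction on the tree. For a leaf or a lock, $h_\nu(z)\in[-4\omega_\nu,0]$ and $\delta_\nu\ge5\omega_\nu$. For a stack, all terms are nonpositive and the first exceeds $-\delta_\nu$.

**Affine pieces.** Expanding the maxima writes $h$ as a maximum of finitely many affine pieces. One piece is the constant $-2\varepsilon$. Every other piece corresponds to a path from the root to a leaf or to a lock. It equals a constant plus a sum of terms $\pm\xi_\nu$ over some of the owners on that path. A path contains at most one owner from each block. If a piece attains $h(z)$, then all nodes on its path are active at $z$.

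### A.1 Proof of Lemma 1

The bound $C_k\le c_{k+1}/5$ holds by definition. Maximality of $n_k$ gives $C_1>c_2/5-c_1$ and, for $k\ge2$,
$$C_k>c_{k+1}/5-\tfrac92C_{k-1}\ge c_{k+1}/5-c_k.$$
Since $c_k\le c_{k+1}/30$, we obtain $C_k\ge c_{k+1}/6$.

For $k\ge2$, put $q=\frac98n_k-3=C_k/C_{k-1}$. Then $q\ge5r/6\ge1000$, so $n_k\ge4$. Also $n_1\ge\lfloor r/5\rfloor\ge4$.

Let $\beta_k=m_k/C_k^2$, so that $\beta_1=5$. Suppose $\beta_{k-1}\le5$. Using $n_k+2=\frac89(q+\frac{21}4)$ and $c_k^2\le36C_{k-1}^2$, we get
$$\begin{aligned}
\beta_k&\le\frac89\cdot\frac{(q+\frac{21}4)\big((q+3)\beta_{k-1}+36\big)}{q^2}
\le\frac89\Big(1+\frac{21}{4q}\Big)\Big(\beta_{k-1}+\frac{51}q\Big)\\
&\le\frac89\beta_{k-1}+\frac{70}q\le\frac89\beta_{k-1}+\frac{84}r.
\end{aligned}$$
In particular $\beta_k\le5$, so this recursion holds for every $k\ge2$. It yields $\beta_B\le5(8/9)^{B-1}+756/r$. Finally, $756/r\le2^{-B/2}\le(8/9)^{B-1}$. ∎

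### A.2 Proof of Lemma 2

The function (4) is a Moreau envelope in the norm $\|\cdot\|_{\mathbf L}$. It is therefore convex and $\mathbf L$-smooth, with $\nabla f(x)=\mathbf L(x-z(x))$. Clearly $f\ge-2\varepsilon$. By (5), $h_{\rm root}(0)\le0$, so $f(0)\le0$.

For a leaf, a stack and a lock respectively, define
$$v_\nu=\frac{u_\nu}{\sqrt{L_1\omega_\nu}},\qquad v_\nu=\sum_jv_{\nu_j},\qquad v_\nu=-\frac{u_\nu}{\sqrt{L_k\omega_\nu}}+v_M+2v_G.$$
By induction and orthogonality,
$$h_\nu(z-\tau v_\nu)=h_\nu(z)-\tau\quad\text{for all }z\text{ and }\tau.$$
Indeed, in a lock $\xi_\nu$ increases by $\tau$, $h_M$ decreases by $\tau$, and $h_G$ decreases by $2\tau$.

Next, every level-$k$ gadget satisfies $\|v_\nu\|^2=m_k/\delta_\nu$. At level $1$, each of the $n_1$ leaves contributes $5n_1c_1^2/\delta_\nu$. For a lock, induction gives
$$\|v_\nu\|^2=\frac{c_k^2}{\omega_\nu}+n_k\frac{m_{k-1}}{\omega_\nu}+4\cdot\frac{n_k}4\cdot\frac{m_{k-1}}{8\omega_\nu}=\frac{m_k}{\delta_\nu}.$$

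Hence $x^*=-2\varepsilon v_{\rm root}$ satisfies $\|x^*\|^2=4\varepsilon n_*^2m_B\le R^2$ and $h(x^*)=-2\varepsilon$. It is feasible in (4) because $\rho\ge R$. Thus $f(x^*)=-2\varepsilon$. ∎

### A.3 Proof of Lemma 3

Let $z=z(x)$. By the optimality condition for (4), there is $g\in\partial h(z)$ such that, with $e=\mathbf L^{-1}g$, the block $z_k$ is the projection of $x_k-e_k$ onto the ball of radius $\rho$. That is,
$$z_k=\alpha(x_k-e_k),\qquad\alpha=\frac\rho{\max\{\rho,\|x_k-e_k\|\}}\le1.$$
The vector $g$ is a convex combination of gradients of affine pieces. Therefore $\|e_k\|\le E$ and $|\xi_\nu(e)|\le\omega_\nu$, which gives
$$|\xi_\nu(z)-\alpha\xi_\nu(x)|\le\omega_\nu.\tag{6}$$

(a) We have $\alpha\|x_k\|\le\rho+E\le2\rho$. Hence $\alpha|\xi_\nu(x)|\le2\rho\eta\sqrt{L_k\omega_\nu}=E'\sqrt{L_k\omega_\nu}\le\omega_\nu$. Now apply (6).

(b) Put $\alpha_0=\rho/\max\{\rho,\|x_k\|\}$ and $\bar\xi=\alpha_0\xi_\nu(x)$. Then $|\alpha/\alpha_0-1|\le\|e_k\|/\rho\le1/(6\bar n)$. Again apply (6). ∎

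### A.4 Proof of Lemma 4

Draw the vectors of each block as a uniformly random orthonormal system, independently across blocks. Fix the seed of the method. Let $V$ be the number of nodes and $d_{\min}=\min_kd_k$. None of $V$, $T$ and $\eta$ depends on the dimensions.

For a set $K$ of nodes, let $h^K$ be the maximum of $-2\varepsilon$ and the pieces whose paths lie in $K$. Let $f^K$ be the envelope (4) of $h^K$. It depends only on the vectors owned by nodes in $K$.

Suppose that $K$ contains every node active at $z(x)$. Then $h^K=h$ near $z(x)$. By strict convexity, $z(x)$ is also the minimizer defining $f^K(x)$. Hence
$$f^K(x)=f(x),\qquad\nabla f^K(x)=\nabla f(x).\tag{7}$$

Call a sequence $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_T$ of sets of nodes a *pattern*. There are at most $(T+1)^V$ patterns. For a fixed pattern, simulate the method by answering round $t<T$ with $f^{K_{t+1}}$. The simulated iterate $\tilde x^t$ is then a function of the vectors owned in $K_t$.

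Given these vectors, the vector of an owner $\nu\notin K_t$ is uniform on the unit sphere of a subspace of dimension at least $d_{\min}-V$. For $u$ uniform on the unit sphere of $\mathbb R^n$ and a fixed unit vector $e$, we have $\mathbb P(|\langle u,e\rangle|>\eta)\le2\exp(-n\eta^2/2)$ (Ball, 1997).

Take a union bound over all patterns, all $t\le T$ and all owners $\nu\notin K_t$. All the inequalities $|\langle u_\nu,\tilde x^t\rangle|\le\eta\|\tilde x^t_{k(\nu)}\|$ hold simultaneously, except with probability at most
$$2V(T+1)^{V+1}\exp\big(-(d_{\min}-V)\eta^2/2\big).$$
This is at most $1/2$ for large $d_{\min}$.

Now consider the true run, and let $K_t$ be the set of nodes active at one of $z^0,\dots,z^{t-1}$. By (7) and induction on $t$, the true run equals the simulated run for this pattern. So $\mathcal E$ has probability at least $1/2$ over the vectors, for every seed. By Fubini's theorem, some fixed choice of vectors gives probability at least $1/2$ over the seed. ∎

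### A.5 Proof of Lemma 5

(a) Let $t\le\min\{a(\nu),T\}$. No node in the subtree of $\nu$ is active before time $t$. By $\mathcal E$ and Lemma 3(a), $\nu$ is quiet at $z^t$. Both claims now follow from (5).

(b) A child can be active only when its parent is. It remains to show that $h_\nu(z)\le-\delta_\nu$ implies the corresponding inequality for each child. For a stack,
$$h_{\nu_j}(z)\le-(n-j)\delta\le-\delta.$$
For a lock, all three terms of the maximum in (3) are at most $-n_k\omega_\nu$. So $h_M(z)\le-n_k\omega_\nu=-\delta_M$ and $\xi_\nu(z)\ge n_k\omega_\nu$. Consequently $h_G(z)\le-2n_k\omega_\nu=-\delta_G$.

(c) At time $a(\nu_j)$, the term of $\nu_j$ is maximal and $h_{\nu_j}\le0$. Thus $h_{\nu_{j-1}}-(j-1)\delta\le-j\delta$ at that time, that is, $h_{\nu_{j-1}}\le-\delta$. ∎

### A.6 Proof of Lemma 6

We use induction on $k$.

**Level 1.** Let $\nu$ be a solved leaf. By $\mathcal E$, the hypothesis of Lemma 3(a) holds at time $a(\nu)$. If block $1$ were not updated during the life of $\nu$, the hypothesis would also hold at time $b(\nu)$. Then $\nu$ would be quiet at that time, contradicting (5).

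By Lemma 5, the $n_1$ leaves of a solved level-1 gadget have disjoint lives within the life of the gadget. The cost is therefore at least $n_1c_1=C_1$.

**Level $k\ge2$.** Let $\nu$ be a solved lock and $n=n_k$. We measure $\xi_\nu$ and all function values in units of $\omega_\nu$. The main gadgets $M_0,\dots,M_{n-1}$ then have drop $1$, and the guards $G_0,\dots,G_{n/4-1}$ have drop $8$. All of them are solved, and their lives lie within the life of $\nu$.

Suppose that block $k$ is updated $W$ times during the life of $\nu$. These updates divide $\{a(\nu),\dots,b(\nu)\}$ into $W+1$ intervals, called *phases*, on each of which $x_k^t$ is constant.

Discard every main gadget and every guard whose life contains one of these updates. Lives within a stack are disjoint, so we discard at most $W$ gadgets from each stack. For each remaining gadget $X$, all the times $a(X),\dots,b(X)$ lie in one phase. By Lemma 5(c), the remaining main gadgets of a given phase have consecutive indices.

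*Claim. If a phase contains $p$ remaining main gadgets, then at most $p/8+3$ remaining guards have a life that meets the life of one of them.*

Suppose that $M_j$ is one of these main gadgets and that its life meets the life of a remaining guard $G_i$. Then $G_i$ belongs to the same phase, and
$$a(G_i)<b(M_j),\qquad a(M_j)<b(G_i).$$
Let $\xi'$ and $\xi''$ be the values of $\xi_\nu(z^t)$ at $t=a(G_i)$ and $t=a(M_j)$, respectively.

At time $a(G_i)$, the guard $G_i$ is active, $h_{G_i}\le0$, and $h_{M_j}>-1$. Comparing the terms of (3) gives
$$\xi'-8i\ \ge\ h_G+\xi'\ \ge\ h_M\ >\ -1-j.$$
At time $a(M_j)$, the gadget $M_j$ is active, $h_{M_j}\le0$, and $h_{G_i}>-8$. Therefore
$$-j\ \ge\ h_M\ \ge\ h_G+\xi''\ >\ -8-8i+\xi''.$$
Together, these inequalities say that
$$\xi''-8<8i-j<\xi'+1.\tag{8}$$

Let $\bar\xi$ be the number from Lemma 3(b), which is constant throughout the phase. Since $-(n-1)\le8i-j\le2n-8$, inequality (8) gives $\xi'>-n$ and $\xi''<2n$. Apply Lemma 3(b) to $\xi''$ if $\bar\xi\ge0$, and to $\xi'$ otherwise. In both cases $\frac56|\bar\xi|\le2n+1$, so $|\bar\xi|\le6\bar n$.

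A second application of Lemma 3(b) shows that $\xi'$ and $\xi''$ are within $2$ of $\bar\xi$. Hence
$$\bar\xi-10<8i-j<\bar\xi+3.$$
As $j$ ranges over $p$ consecutive integers, $8i$ is confined to an interval of length $p+12$. Such an interval contains at most $p/8+3$ multiples of $8$. This proves the claim.

Now also discard the guards counted in the claim. Summing over the phases, there are at most $n/8+3(W+1)$ of them. The surviving gadgets have pairwise disjoint lives, and their number is at least
$$(n-W)+\Big(\frac n4-W\Big)-\frac n8-3(W+1)=\frac98n-3-5W.$$
By induction, each survivor accounts for a cost of at least $C_{k-1}$ in blocks $1,\dots,k-1$. Block $k$ costs $Wc_k\ge5WC_{k-1}$, by Lemma 1. The total is at least $(\frac98n-3)C_{k-1}=C_k$. ∎

### A.7 Proof of Theorem 1

Choose the vectors by Lemma 4 and assume that $\mathcal E$ holds. By Lemma 2, $f\in\mathcal F(\mathbf L,R)$ and $f^*=-2\varepsilon$.

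Suppose that $f(x^t)-f^*\le\varepsilon$ for some $t\le T$. Then $h_{\rm root}(z^t)\le f(x^t)\le-\varepsilon$, so the root is solved by time $t$. By Lemma 5, its $n_*$ children have disjoint lives that end by time $t$. By Lemmas 6 and 1, the cost incurred up to time $t$ is at least
$$n_*C_B\ge\frac{R\,C_B}{4\sqrt{m_B\varepsilon}}\ge\frac{(9/8)^{(B-1)/2}}{4\sqrt6}\cdot\frac R{\sqrt\varepsilon}\ge\mathcal C.\qquad∎$$

### A.8 Proof of Corollary 1

Take $R=1$ and $\varepsilon=\mu$, and let $F=f+\frac\mu2\|\cdot\|^2$ with $f$ as in (4). This function is $\mu$-strongly convex and $2\mathbf L$-smooth. Its values and gradients can be computed from those of $f$, so Theorem 1 applies to any method run on $F$.

Lemma 2 gives $-2\varepsilon\le F^*\le-\frac32\varepsilon$ and $F(0)\le0$. Whenever $f(x)-f^*>\varepsilon$, we have $F(x)>-\varepsilon$, and hence
$$F(x)-F^*>\tfrac\varepsilon2\ge\tfrac14\big(F(0)-F^*\big).\qquad∎$$

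### A.9 Proof of Lemma 7

The three weights in the formula for $x^j$ are nonnegative, and they sum to
$$(1-\theta_k)\Phi_j+\theta_kF_{j-1}=F_j.$$
So $x^j$ is a convex combination. By induction, all points formed inside $\mathrm{NPT}(k,y)$ agree with $y$ on blocks $k+1,\dots,B$.

For $k=0$ we have $u=y$, and both sides of the claim vanish. Let $k\ge1$, and let $\mathbb E_j$ denote expectation conditional on everything before pass $j$ of the loop. Put
$$u^j=(F_{j-1}x^{j-1}+a_ju)/\Phi_j,$$
and let $\tilde u$ be $u^j$ with block $k$ replaced by $y_k^j$. Both $\tilde u$ and $\hat z$ agree with $y^j$ on blocks $k,\dots,B$. Therefore
$$\ell_{w^j}(u^j)=\ell_{w^j}(\tilde u)+\langle g,u^j-y^j\rangle,$$
and
$$\begin{aligned}
D_j&:=\|\hat z-A_kg-u^j\|^2-\|y^j-u^j\|^2\\
&=\|\hat z-\tilde u\|^2-\|y^j-\tilde u\|^2+2A_k\langle g,u^j-y^j\rangle+A_k^2\|g\|^2.
\end{aligned}$$
The induction hypothesis at $\tilde u$ thus reads
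$$\mathbb E_j\Big[(1-\theta_{k-1})f(\hat x)+\theta_{k-1}f(w^j)-\frac{A_k}2\|g\|^2-\ell_{w^j}(u^j)+\frac{D_j}{2A_k}\Big]\le0.\tag{9}$$

We multiply (9) by $\Phi_j$ and estimate its terms.

- Smoothness in block $k$ and $A_k\le\theta/L_k$ give $\theta f(w^j)-\frac{A_k}2\|g\|^2\ge\theta f(w^j-g/L_k)$. Since $\theta_{k-1}=\theta+\theta_k$, convexity shows that the first three terms contribute at least $F_jf(x^j)+\theta_ka_jf(w^j)$.
- Since $\ell_{w^j}$ is affine and lies below $f$, we have $\Phi_j\ell_{w^j}(u^j)\le F_{j-1}f(x^{j-1})+a_j\ell_{w^j}(u)$.
- We have $y^j-u^j=\frac{a_j}{\Phi_j}(z^{j-1}-u)$ and $\hat z-A_kg-u^j=\frac{a_j}{\Phi_j}(z^j-u)$. As $a_j^2=A_k\Phi_j$, the last term contributes $\frac12\|z^j-u\|^2-\frac12\|z^{j-1}-u\|^2$.

Taking expectations and summing over $j\le J=J_k$, we obtain
$$\mathbb E\Big[F_Jf(x^J)+\sum_{j=1}^Ja_j\big(\theta_kf(w^j)-\ell_{w^j}(u)\big)+\tfrac12\|z^J-u\|^2\Big]\le\tfrac12\|y-u\|^2.$$
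Dividing by $S_J=A_{k+1}$ and using the distribution of $w$ proves the claim. ∎

### A.10 Proof of Theorem 2

**Parameters.** At level $k$ we have $(1-\theta_k)A_kS_j\le a_j^2\le A_kS_j$. Since $\sqrt{S_j}-\sqrt{S_{j-1}}=a_j/(\sqrt{S_j}+\sqrt{S_{j-1}})$, it follows that
$$\tfrac12\sqrt{(1-\theta_k)A_k}\le\sqrt{S_j}-\sqrt{S_{j-1}}\le\sqrt{A_k}.$$
The left inequality gives $J_k\le2\sqrt{A_{k+1}/((1-\theta_k)A_k)}$. The right inequality and the maximality of $J_k$ give
$$\theta/L_{k+1}<S_{J_k+1}\le\big(\sqrt{A_{k+1}}+\sqrt{A_k}\big)^2\le4A_{k+1}.$$
Thus $A_k\ge\theta/(4L_k)$ for all $k$, and $R^2/(2\varepsilon)\le A_{B+1}\le2R^2/\varepsilon$.

**Accuracy.** Apply Lemma 7 with $k=B$, $y=0$, and $u=x^*$ a minimizer of norm at most $R$. Since $\theta_B=0$ and $\ell_w(x^*)\le f^*$,
$$\mathbb E[f(x)]-f^*\le\frac{R^2}{2A_{B+1}}\le\varepsilon.$$

**Counts.** The total number of loop passes at level $k$ is $T_k=J_k\cdots J_B$. Because $\sum_{k=1}^B\theta_k\le\frac12$, we have $\prod_{k=1}^B(1-\theta_k)\ge\frac12$. Hence
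$$T_k\le2^{B-k+1}\sqrt{2A_{B+1}/A_k}\le\bar T_k:=8B\,2^{B-k}\sqrt{L_kR^2/\varepsilon}.$$

All evaluation points within one pass at level $i$, including those of its recursive calls, agree on blocks $i,\dots,B$. So a round can have width at least $i$ in only three ways:

- it evaluates $\nabla_kf$ for some $k\ge i$;
- it is the first evaluation within a pass at level $i$;
- it writes the output.

The number of such rounds is at most $\sum_{k\ge i}\bar T_k+\bar T_i+1\le4\bar T_i$. ∎

### A.11 Proof of Theorem 3

**Upper bound.** Scan the blocks in order and merge them into groups. Open a new group whenever the current constant is at most $2^{-(s+1)}$ times the first constant of the current group.

The first constants of consecutive groups have ratio at least $2^{s+1}$. By the maximality of $s$, there are at most $s$ groups. Since $\mathbf L$ is block-scalar, the group containing block $i$ has smoothness constant below $2^{s+1}L_i$. Theorem 2, applied with the groups as blocks, gives
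$$\Lambda\le32s\,2^{s-1}\,2^{(s+1)/2}\le23\,s\,2^{3s/2}.$$

**Lower bound.** Let $B'=\max\{1,s-20\}$ and select $B'$ of the blocks in Definition 3. They satisfy the hypothesis of Theorem 1. Consider objectives that depend only on the selected blocks. Any method then induces a method on these blocks, with the other blocks serving as memory.

Suppose that $\lambda$ has the property in Definition 4. Take $\varepsilon$ small and the dimensions large. At the prices $c_i=L_i^{-1/2}$, the induced method has expected cost at most $\lambda B'R/\sqrt\varepsilon$. By Markov's inequality, its error exceeds $4\varepsilon$ with probability at most $1/4$.

Now apply Theorem 1 with accuracy $4\varepsilon$. On the resulting objective, the cost is at least $\frac1{20}(9/8)^{(B'-1)/2}R/\sqrt\varepsilon$ with probability at least $1/4$. Therefore
$$\lambda\ge\frac{(9/8)^{(B'-1)/2}}{80B'}\ge\frac{(9/8)^{s/2}}{300\,s},$$
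where we used $B'\le s$, $B'-1\ge s-21$ and $(9/8)^{21/2}<3.5$.

**Worst case.** If $L_1/L_B\le\kappa$, then $s\le B$ and $s(s-1)\le\log_2\kappa$. Conversely, let a positive integer $s'$ satisfy these two inequalities. The constants $L_i=2^{-s'\min\{i,s'\}}$ have $L_1/L_B\le\kappa$ and separation index $s'$. ∎

## B Discussion about the scope of the lower bound

**Quadratics are not the worst case.** If $f$ is quadratic with Hessian $\mathbf H$, then changing one block by a vector $\Delta$ reveals $\mathbf H\Delta$. In the model of Definition 2, one can therefore track the gradients at all auxiliary points of accelerated coordinate descent with one block update per iteration. This is essentially the observation of Lee & Sidford (2013). Theorem 1 shows that no such simulation exists for general smooth convex functions.

**What we do not determine.**

- In the setting of Theorem 1, the optimal loss per block lies between $\sqrt{9/8}$ and $2$. We do not know its exact value.
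- The construction needs high dimension and widely separated constants. Theorem 3 shows that separation is necessary for a large overhead when $\mathbf L$ is block-scalar.
- Corollary 1 concerns a constant-factor reduction of the error. We do not prove an additional factor $\log(1/\varepsilon)$.
- Definition 2 charges for returning a block to an earlier value. We leave open the model in which a method may switch freely among several stored copies of a block.
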